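# How Often Must a Fixed Reduced-Order Model Be Corrected? Sharp Counts for Error-Triggered Assimilation

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed reduced-order model (ROM) can be kept in service by correcting its state whenever its forecast misses an observation by more than a threshold $\tau$. We determine how many corrections are needed. Observation errors are bounded by $\sigma<\tau$, and initial and model errors lie in an ellipsoid. The worst case is taken over these errors and over which observations are delivered.

For every linear time-varying model and every set of sensors, the minimax count equals the longest run of a Kalman covariance recursion, up to absolute multiplicative and additive constants. The same holds for nonlinear polynomial ROMs on any fixed horizon, once the errors and threshold are scaled to be small enough. The count is attained by moving the state to the mean associated with a convex 4D-Var cost.

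We then evaluate the long-time rate in terms of $s=1/\ln(\tau/\sigma)$. For the tangent dynamics of an exact, uniformly observable chaotic model with at most $\max(1,s)$ sensors, it is of order $h/(1+1/s)$, where $h$ is the sum of the positive Lyapunov exponents. For an exact linear model with full-rank sensors and normal dynamics in the sensor norm, it is of the order of the sum of the $s$ leading positive exponents. This law extends to include model error when $\tau\le2\sigma$. For quadratic ROMs with full-rank sensors and short-horizon fidelity, we prove a corresponding upper bound at finite amplitude and for all time.

## I. Introduction

A learned ROM, such as one obtained by Operator Inference (OpInf) [2], eventually drifts away from the system it represents. Kasyap, Mathur and Kalur [1] proposed leaving the model unchanged and correcting its state by 4D-Var whenever the observation residual exceeds a threshold. Their analysis gives a condition under which one reduced gradient step is a descent step, and they choose the threshold by grid search. The value of such a scheme depends on how often it fires. We ask for the smallest number of corrections that any scheme can guarantee, and how that number depends on the dynamics, sensors, model error and threshold.

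Existing estimation theory addresses neighbouring questions. Robust stability is known for event-triggered moving horizon estimation [3] and for nudging with learned surrogates [4]. Dwell-time estimates bound the reset frequency of particular observers [5]. Data-rate theorems give the number of bits needed for remote estimation or control [6, 7]. A correction, however, uses a whole real-valued observation, so a count of bits does not determine a count of corrections.

The closest problem is the online tracking of Yi and Zhang [8], who compare the number of updates of constant or linear forecasts with the best number in hindsight. In learning theory our count is a mistake bound. Optimal online errors are described there by trees [9, 10], which encode the entire two-player game. We are not aware of an earlier characterisation of the correction count, up to absolute constants, for general dynamics and sensors.

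We replace the game by one covariance recursion that involves no data. Its form is related to the eluder dimension of Russo and Van Roy [11]. Our correction combines the centre-of-gravity method [12] with the selective updating of set-membership estimation [13]. Its analysis uses a determinant potential, as for the second-order perceptron [14]. The fractional sums of exponents in the answer are those used by Douady and Oesterlé to bound attractor dimension [15].

The main contributions are as follows.

1. We characterise the minimax count up to absolute constants for every linear time-varying model, sensor set and threshold above the noise bound (Theorem 1). The lower bound applies to all predictors, including randomised and retrained ones. A causal state correction attains it.
2. We obtain the same characterisation for nonlinear ROMs at small amplitude on a fixed horizon (Theorem 2).
3. For quadratic ROMs with full-rank sensors, we prove that short-horizon fidelity gives tracking for all time, with an explicit bound on the number of corrections (Theorem 3).
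4. We derive matching rate laws for exact, observable chaotic tangent models with few sensors or a tight threshold (Theorem 4), and for normal linear models with full-rank sensors (Theorem 5). The latter law shows that the threshold selects how many unstable directions count, namely $1/\ln(\tau/\sigma)$.

Section II defines the problem. Section III presents the correction and proves the characterisation. Section IV derives the rate laws, and Section V discusses their scope.

## II. Problem Setting and Methodological Background

### A. The Fixed Model and Its Errors

Let $\dot x=f(x)$ be a polynomial ROM on $\mathbb R^r$, with sensor matrix $H\in\mathbb R^{m\times r}$. As in weak-constraint 4D-Var, we collect the initial error and the model defect in a control vector $v=(v_0,v_1)\in\mathcal V=\mathbb R^r\times L^2(0,T;\mathbb R^r)$. For fixed matrices $E_0,E_1$, let $x(t;v)$ solve

$$\dot x=f(x)+E_1v_1(t),\qquad x(0)=x^b+E_0v_0 .$$

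We assume that the background trajectory $\bar x(t)=x(t;0)$ exists on $[0,T]$. The tangent observation operators are

$$B_tv=\frac{d}{d\mu}Hx(t;\mu v)\Big|_{\mu=0}.$$

Every vector in the range of $B_t^*$ has zero forcing after time $t$. A control assembled from past observations therefore produces an unforced ROM forecast.

### B. Error-Triggered Prediction

The basic problem uses only the operators $B_t$. Let $\mathcal V$ be any real Hilbert space and $\mathcal T\subset\mathbb R$ any set of possible observation times. Let $B_t:\mathcal V\to\mathbb R^m$ be bounded and linear. This includes discrete-time models.

An *instance* consists of a truth $v^*$ with $|v^*|\le1$, a finite set of delivered times in $\mathcal T$, and data at those times satisfying

$$|y_t-B_tv^*|\le\sigma .$$

The bound $\sigma$ covers both instrument error and the sensor signal of unresolved modes.

A *predictor* issues a forecast $\hat y_t$ from the earlier data, possibly at random. A *trigger* occurs when $|y_t-\hat y_t|>\tau$. Let $N^*$ be the infimum over predictors of the supremum over instances of the expected number of triggers.

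A *state-correction rule* is a predictor $\hat y_t=B_t\hat v$ in which $\hat v$ changes only at triggers and lies in the span of the ranges of the $B_{t'}^*$ used so far.

Throughout, $0<\sigma<\tau$, and

$$\eta=\tau-\sigma,\quad \varepsilon=\frac\eta\sigma,\quad \omega=\min(\sigma,\eta),\quad s=\frac1{\ln(\tau/\sigma)},\quad R(\nu)=\sigma\min(\nu,\sigma).$$

The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### C. Log-Concave Densities

Linear marginals of log-concave densities are log-concave. If a real log-concave variable $\zeta$ has mean zero and variance one, then by [16, Section 5]

$$\mathbb P(\zeta\ge0)\le1-1/e,\qquad \text{its density is at most }1,\qquad \mathbb P(|\zeta|>z)\le e^{1-z}. \tag{1}$$

For $G\succ0$, call a positive integrable function $F$ on $\mathbb R^d$ *$G$-smooth* if $\ln F(v)+\frac12\langle v,Gv\rangle$ is convex.

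**Lemma 1 (Determinant bounds).** *If $F$ is $G$-smooth, then for every matrix $L$ and vector $y$,*

$$\sup F\le\det(G/2\pi)^{1/2}\int F,\qquad \int F(v)e^{-|Lv-y|^2/2}\,dv\le\Big(\frac{\det G}{\det(G+L^TL)}\Big)^{1/2}\int F .$$

*Proof.* At each $u$, convexity supplies a vector $g$ with
$$F(u+v)\ge F(u)\exp\big(\langle g,v\rangle-\tfrac12\langle v,Gv\rangle\big).$$
Integration in $v$ gives the first bound.

Let $Z(y)$ be the integral in the second bound. Put $D=(G+L^TL)^{-1}L^T$ and substitute $v+Dy$ for $v$. The logarithm of the integrand becomes convex in $y$ after adding $\frac12\langle y,\tilde Gy\rangle$, where

$$\tilde G=D^TGD+(I-LD)^T(I-LD)=(I+LG^{-1}L^T)^{-1}.$$

By Hölder's inequality, $Z$ is $\tilde G$-smooth. Apply the first bound to $Z$, using $\int Z=(2\pi)^{\dim y/2}\int F$ and $\det\tilde G=\det G/\det(G+L^TL)$. ∎

## III. Proposed Approach: Mean-State Variational Correction

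### A. Mathematical Formulation

The rule maintains a convex cost $J$ and forecasts from the mean of the probability density proportional to $e^{-J}$. Write $X_-=\max(-X,0)$.

**Algorithm 1 (background weight $n>0$).** Start with $J(v)=n|v|^2/2$ and $\hat v=0$. When $|y_t-B_t\hat v|>\tau$, perform the following update.

1. Set $\mathbf e=(y_t-B_t\hat v)/|y_t-B_t\hat v|$.
2. Let $\nu$ be the larger of $\eta$ and the standard deviation of $\langle\mathbf e,B_tv\rangle$ under $e^{-J}$.
3. With $X(v)=(\sigma-\langle\mathbf e,y_t-B_tv\rangle)/\nu$, replace $J$ by
$$J(v)+50\,X(v)_-^2+\frac{|y_t-B_tv|^2-\sigma^2}{200\,R(\nu)} . \tag{2}$$
4. Let $\hat v$ be the new mean.

The last term of (2) is the usual 4D-Var misfit, with an adaptive weight. The middle term penalises a half-space that the observation has excluded. Both terms are nonpositive at the truth.

All integrals are taken over a finite-dimensional subspace containing the ranges of the $B_t^*$ involved. Enlarging this subspace only adds independent centred Gaussian coordinates, so the choice is immaterial. In particular, Algorithm 1 is a state-correction rule.

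### B. Matching Bounds on the Number of Corrections

#### 1. Covariance Chains

A *link* is a triple $(t,\mathbf e,\nu)$ with $t\in\mathcal T$, $|\mathbf e|=1$ and $\nu\ge\eta$. To it we attach

$$a=B_t^*\mathbf e,\qquad Q=\frac{aa^*}{\nu^2}+\frac{B_t^*B_t}{R(\nu)} .$$

A *chain* of length $N$ and budget $\kappa$ is a sequence of links with $t_1<\dots<t_N$ such that

$$\Big\langle a_j,\Big(NI+\sum_{i<j}Q_i\Big)^{-1}a_j\Big\rangle\ge\frac{\nu_j^2}{\kappa}\qquad(1\le j\le N). \tag{3}$$

**Let $\mathcal N$ be the supremum of the lengths of chains with budget one**, with $\mathcal N=0$ if there are none.

The inverse in (3) is a Kalman covariance. A link may be placed when the forecast variance in some sensor direction reaches $\nu^2$. The link measures that direction with variance $\nu^2$, and all sensors with variance $R(\nu)$.

Minimising a quadratic form under one linear constraint shows that (3) is equivalent to the existence of vectors $u_j$ with

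$$\langle a_j,u_j\rangle=\nu_j,\qquad N|u_j|^2+\sum_{i<j}\langle u_j,Q_iu_j\rangle\le\kappa . \tag{4}$$

In particular, $\mathcal N\le\sup_t\|B_t\|^2/\eta^2$.

**Lemma 2 (Thinning).** *For each positive integer $P$, a chain of length $N$ and budget $\kappa$ contains a chain of length $\lfloor N/P\rfloor$ and budget $\kappa/P$. Changing $\sigma$ and $\eta$ by factors between $1/2$ and $2$ changes $\mathcal N+1$ by at most an absolute factor.*

*Proof.* Colour the links in order with $P$ colours. Give $j$ a colour that minimises the sum of $\langle u_j,Q_iu_j\rangle$ over earlier links $i$ of that colour. This sum is at most $1/P$ of the sum over all $i<j$. Keep $\lfloor N/P\rfloor$ links from the largest colour class. The left side of (4) is then at most $\kappa/P$.

For the second claim, double every $\nu_j$ and $u_j$. The links are admissible for the new parameters, and the new operators $Q_i$ are at most four times the old ones. The budget is therefore at most $16$. Apply the first claim with $P=16$, and then exchange the two parameter sets. ∎

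#### 2. The Effect of an Update

**Proposition 1 (Update accounting).** *Suppose Algorithm 1 performs $N$ updates, at times that need not be distinct. Suppose all data used satisfy $|y_t-B_tv^*|\le\sigma$ for one vector $v^*$ of any norm. Then there is a subsequence of $N'$ updates such that*

$$N\le3n|v^*|^2+16N'$$

*and whose links satisfy*

$$\Big\langle a_j,\Big(nI+\sum_{i<j}Q_i\Big)^{-1}a_j\Big\rangle\ge10^{-5}\nu_j^2. \tag{5}$$

*Moreover, the final mean satisfies $|\hat v|^2\le|v^*|^2+2(m+\sigma/\omega)N/n$.*

*Proof.* Work in the span of the ranges of the $B_t^*$ used, which has dimension $d\le mN$. Replace $v^*$ by its projection onto this span.

Start with $G=nI$. At each update, replace $G$ by

$$G'=G+\frac{100\,aa^*}{\nu^2}+\frac{B_t^*B_t}{100R(\nu)} .$$

Then $e^{-J}$ is always $G$-smooth. Define

$$\Psi=\ln\int e^{-J}+\tfrac12\ln\det(G/2\pi).$$

Initially $\Psi=0$. By Lemma 1, at all times

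$$\Psi\ge-J(v^*)\ge-n|v^*|^2/2. \tag{6}$$

Consider one update. Write $z=y_t-B_tv$, $R=R(\nu)$ and $p=\langle a,G^{-1}a\rangle$. Completing a square gives

$$-\frac{|z|^2-\sigma^2}{200R}=-\frac{|z-(R/\nu)\mathbf e|^2}{200R}+\frac X{100}+\frac{(\sigma-R/\nu)^2}{200R}.$$

The last term vanishes if $\nu\le\sigma$, and is at most $1/200$ otherwise. The function $\exp(-J-50X_-^2+X/100)$ is $(G+100aa^*/\nu^2)$-smooth. Applying the second bound of Lemma 1 to this function yields

$$\Delta\Psi\le\tfrac12\ln\Big(1+\frac{100p}{\nu^2}\Big)+\frac1{200}+\ln\mathbb E\,e^{-50X_-^2+X/100}, \tag{7}$$

where the expectation is taken before the update.

Write $\langle a,v-\hat v\rangle=\varsigma\zeta$, where $\zeta$ has mean zero and variance one. Here $\varsigma>0$, because $a=0$ would give $\tau<\langle\mathbf e,y_t\rangle\le\sigma$. Since the residual exceeds $\tau$,

$$X\le\frac{\varsigma\zeta-\eta}{\max(\varsigma,\eta)}.$$

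Hence $X\le|\zeta|$, and $X_-\ge\min(|\zeta|,1)$ when $\zeta<0$. By (1),

$$\begin{aligned}\mathbb E\,e^{-50X_-^2+X/100}&\le\mathbb E\,e^{-50X_-^2}+\mathbb E\,(e^{|\zeta|/100}-1)\\&\le1-\frac1e+\sqrt{\frac\pi{200}}+e^{-50}+\frac e{99}<0.8 .\end{aligned}$$

Jensen's inequality and Lemma 1 also give

$$e^{-1/2}\le\mathbb E\,e^{-\langle a,v-\hat v\rangle^2/(2\nu^2)}\le(1+p/\nu^2)^{-1/2},$$

so $p\le(e-1)\nu^2$. Inequality (7) therefore gives $\Delta\Psi\le5/2$ at every update. It gives $\Delta\Psi\le-1/6$ whenever $p\le\nu^2/1000$.

Take the subsequence of updates with $p>\nu^2/1000$. By (6),
$$\frac{N-N'}6\le\frac{n|v^*|^2}2+\frac{5N'}2,$$
which is the stated count. Just before the $j$th update of this subsequence, $G\succeq(nI+\sum_{i<j}Q_i)/100$. This proves (5).

Finally, convexity and integration by parts give
$$\mathbb EJ-J(v^*)\le\mathbb E\langle v-v^*,\nabla J\rangle=d.$$
Also $J(v)\ge n|v|^2/2-N\sigma/(200\omega)$. Together with $|\hat v|^2\le\mathbb E|v|^2$, these prove the last claim. ∎

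#### 3. Forcing Triggers

**Proposition 2 (Converse).** *If there is a chain of length $N\ge1$ and budget $10^{-4}$, then every predictor has at least $N/160$ expected triggers on some instance. This remains true if the predictor is told the delivered times in advance.*

*Proof.* Take $u_j$ from (4) and independent uniform signs $\xi_j$. Put

$$v^*=3\sum_l\xi_lu_l,\qquad \bar v_j=3\sum_{l>j}\xi_lu_l .$$

Call $j$ *clean* if $\langle\bar v_j,Q_j\bar v_j\rangle\le1/4$. By (4), $\mathbb E|v^*|^2\le9\cdot10^{-4}$, and

$$\sum_j\mathbb E\langle\bar v_j,Q_j\bar v_j\rangle=9\sum_l\sum_{j<l}\langle u_l,Q_ju_l\rangle\le9\cdot10^{-4}N .$$

By Markov's inequality, with probability at least $0.927$ we have $|v^*|\le1$ and at most $N/20$ unclean indices.

Deliver an observation only at the clean times, namely

$$y_{t_j}=3B_{t_j}\sum_{l\le j}\xi_lu_l+\xi_j(\sigma-\nu_j)^+\mathbf e_j . \tag{8}$$

Its error is $\xi_j(\sigma-\nu_j)^+\mathbf e_j-B_{t_j}\bar v_j$. Cleanliness gives
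$$|\langle\mathbf e_j,B_{t_j}\bar v_j\rangle|\le\nu_j/2,\qquad |B_{t_j}\bar v_j|^2\le R(\nu_j)/4.$$
If $\nu_j\ge\sigma$, the error is at most $\sigma/2$. Otherwise its square is at most

$$(\sigma-\nu_j)^2+(\sigma-\nu_j)\nu_j+\sigma\nu_j/4\le\sigma^2 .$$

The data are therefore admissible whenever $|v^*|\le1$.

Given the earlier signs, the two possible values of (8) differ in direction $\mathbf e_j$ by at least $2(\sigma+2\nu_j)>2\tau$. No forecast is within $\tau$ of both.

Fix the predictor's random seed. Call $j$ *exceptional* if it is unclean or produces a trigger. Record the exceptional indices and, for each, its sign and whether it is clean.

This record determines the delivered times. It also determines all the signs, by induction. The earlier signs determine the earlier data and hence the next forecast. At a nonexceptional index, that forecast identifies $\xi_j$.

The number of sign sequences with at most $N/10$ exceptional indices is thus at most

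$$\sum_{k\le N/10}\binom Nk4^k\le36^{N/10}\Big(1+\frac4{36}\Big)^N<1.6^N .$$

Their probability is at most $0.8^N\le0.8$. With probability greater than $1/8$, the instance is therefore admissible and has at least $N/20$ triggers. Averaging over the seed and the signs completes the proof. ∎

#### 4. The Master Bound

**Theorem 1 (Minimax number of corrections).** *For every family $(B_t)_{t\in\mathcal T}$ and all $0<\sigma<\tau$,*

$$\frac{\mathcal N+1}{2\cdot10^6}\le N^*+1\le2\cdot10^6\,(\mathcal N+1).$$

*Up to a further absolute factor, the upper bound is attained by a deterministic state-correction rule. This rule uses only the triggering observations and knows neither $\mathcal N$ nor the future operators.*

*Proof.* Lemma 2 and Proposition 2 give $N^*\ge\lfloor\mathcal N/10^4\rfloor/160$. This implies the lower bound, including when $\mathcal N=\infty$.

For the upper bound, run Algorithm 1 with an integer $n\ge10^5(\mathcal N+1)$. Suppose the subsequence in Proposition 1 had $n$ members. By (5), they would form a chain of length $n$ and budget $10^5$. Thinning would give a chain of length greater than $\mathcal N$ and budget one, which is impossible. Hence $N'<n$ and $N\le19n$. Taking $n=10^5(\mathcal N+1)$ gives the bound.

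If $\mathcal N$ is unknown, begin with $n=1$. Restart with $n$ doubled whenever the current run exceeds $19n$ triggers. No restart occurs once $n\ge10^5(\mathcal N+1)$, so the total is at most $C(\mathcal N+1)$. ∎

**Remark 1 (The choice of correction matters).** Take $\dot x=0$, one sensor and $\tau<2\sigma$. A rule that resets the state to the observation triggers at every subsequent step if the errors alternate between $\pm\sigma$. In the same problem, $\mathcal N$ is bounded independently of the horizon.

#### 5. Nonlinear Models

Return to the ROM of Section II.A, with $\mathcal T\subset[0,T]$. Let $N^*_\mu$ be the minimax count for truths $x(t;\mu v^*)$ with $|v^*|\le1$, observation errors at most $\mu\sigma$, and threshold $\mu\tau$.

**Theorem 2 (Small-amplitude characterisation).** *There is $\mu_0>0$, depending on the problem and on $T$, such that*

$$N^*_\mu+1\asymp\mathcal N+1\qquad(0<\mu\le\mu_0),$$

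*where $\mathcal N$ is computed from the tangent operators. The upper bound is attained by resetting the state of the unchanged ROM at triggers.*

*Proof.* Rescale the data as $(y_t-H\bar x(t))/\mu$. By smooth dependence of solutions on $v$, for every fixed $\varrho$ and all sufficiently small $\mu$,

$$\big|H(x(t;\mu v)-\bar x(t))/\mu-B_tv\big|\le\omega/4\qquad(t\le T,\ |v|\le\varrho). \tag{9}$$

Every linear instance with error bound $\sigma-\omega/4$ thus gives a nonlinear instance. Theorem 1 and Lemma 2 prove the lower bound.

For the upper bound, put $\sigma'=\sigma+\omega/4$ and $\tau'=\tau-\omega/4$. Let $\omega'$ and $\mathcal N'$ correspond to these parameters. Run Algorithm 1 with them and with $n=10^5(\mathcal N'+1)$. Forecast with $x(t;\mu\hat v)$, and update only at nonlinear triggers. Between corrections, this forecast is an unforced ROM orbit.

Choose $\varrho^2=1+38(m+\sigma'/\omega')$. As long as there have been at most $19n$ updates, Proposition 1 gives $|\hat v|\le\varrho$. By (9), the next nonlinear trigger is then a linear trigger for $(\sigma',\tau')$, with admissible data. The proof of Theorem 1 rules out a $(19n+1)$th such update. Lemma 2 compares $\mathcal N'$ with $\mathcal N$. ∎

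## IV. Results

We now evaluate the count. For $\alpha_1\ge\dots\ge\alpha_r$, define the sum of the $s$ leading positive entries by

$$\Lambda_s(\alpha)=\alpha_1^++\dots+\alpha_{\lfloor s\rfloor}^++(s-\lfloor s\rfloor)\,\alpha_{\lfloor s\rfloor+1}^+ ,$$

where $\alpha_i^+=0$ for $i>r$. The notation $\alpha+\beta$ means that $\beta$ is added to each of the $r$ entries.

When $H$ is invertible, as for the sparse configuration $m=r$ of [1], we use $Hx$ as the state and write $H=I$. The *stretching rates* of a matrix are the ordered eigenvalues of its symmetric part in these coordinates.

### A. Local Stretching and Tracking at Finite Amplitude

Put $K=10^5$ and $\theta_*=\omega^2/(4K+1)$.

**Lemma 3 (Stretching bound).** *Let $A(t)$ be bounded and measurable, with stretching rates $\alpha(t)$. Let $B_tv=z(t)$, where*

$$\dot z=A(t)z+\sqrt b\,v_1(t),\qquad z(0)=Ev_0,\qquad 0\prec EE^T\preceq\theta_*I .$$

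*If links with $0\le t_1\le\dots\le t_N\le T$ satisfy (5) with $n=1$, then*

$$N\le8K\int_0^T\Lambda_s\Big(\alpha(t)+\frac b{2\theta_*}\Big)\,dt .$$

*Proof.* Let $S=B_t(I+\sum Q_i)^{-1}B_t^*$, with the sum taken over the links already placed. Between links,
$$\dot S=AS+SA^T+bI.$$
At a link, $S^{-1}$ increases by $\mathbf e\mathbf e^T/\nu^2+I/R(\nu)$. Just before it, $\mathbf e^TS\mathbf e\ge\nu^2/K$.

Define $\psi(u)=\ln u-1+1/u$ for $u\ge1$, and $\psi(u)=0$ for $0<u\le1$. This function is nondecreasing and $C^1$, with $u^2\psi'(u)=(u-1)^+$. We maintain a scale $\theta\ge\theta_*$ and the nonnegative potential

$$U=\operatorname{tr}\psi(S/\theta)+s\ln(\theta/\theta_*).$$

Start with $\theta=\theta_*$, so that $U=0$.

*Between links.* Put $\tilde\alpha=\alpha+b/(2\theta_*)$ and $\gamma=\tilde\alpha_{\lfloor s\rfloor+1}^+$. Let $\dot\theta=2\gamma\theta$. The matrix $W=(S/\theta)\psi'(S/\theta)$ satisfies $0\preceq\psi'(S/\theta)\preceq W\preceq I$. Hence

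$$\begin{aligned}\dot U&\le\operatorname{tr}\big[W\big(A+A^T+(b/\theta_*-2\gamma)I\big)\big]+2s\gamma\\&\le2\sum_i(\tilde\alpha_i-\gamma)^++2s\gamma=2\Lambda_s(\tilde\alpha).\end{aligned}$$

*At a link with $\theta\le\nu^2/(4K)$.* Keep $\theta$ fixed. For $0\le u\le1$, put $S_u=(S^{-1}+u\,\mathbf e\mathbf e^T/\nu^2)^{-1}$. Then $\mathbf e^TS_u\mathbf e\ge\nu^2/(2K)$, and

$$\frac d{du}\operatorname{tr}\psi(S_u/\theta)=-\frac{\mathbf e^T(S_u-\theta I)^+\mathbf e}{\nu^2}\le-\frac1{4K}.$$

The remaining part of the update only decreases $S$. Thus $U$ falls by at least $1/(4K)$.

*At a link with $\theta>\nu^2/(4K)$.* Put $g=\max(\varepsilon,\varepsilon^2)/(4K)$ and $\theta'=\theta/(1+g)$. Since $\nu\ge\eta$, we have $\theta/R(\nu)\ge g$. Also

$$\theta'\ge\frac{\eta^2}{4K+\max(\varepsilon,\varepsilon^2)}\ge\theta_* .$$

The ordered eigenvalues before and after the link satisfy

$$\frac{S_i'}{\theta'}\le\frac{1/\theta+1/R(\nu)}{1/S_i+1/R(\nu)}\le\max\Big(1,\frac{S_i}\theta\Big).$$

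The trace term of $U$ therefore does not increase. The other term falls by

$$s\ln(1+g)\ge\frac{s\ln(1+\varepsilon)}{4K}=\frac1{4K}.$$

Summing the changes in $U$ proves the lemma. ∎

The next theorem gives a quantitative form of the premise in [1] that short-horizon fidelity is enough. It requires neither small amplitude nor an accurate learned Jacobian.

**Theorem 3 (Tracking for all time).** *Let $H=I$. Let $f$ be quadratic, and let $L_F$ be the norm of its symmetric bilinear part $F$. Suppose the true reduced state satisfies $\dot x=f(x)+w$ with $w\in L^2_{\rm loc}$. Suppose it is observed with error at most $\sigma$ at times $0=t_0<t_1<\cdots\to\infty$.*

*Assume that each ROM orbit starting within $\tau+\sigma$ of the truth at an observation time stays within $4\tau$ of it until the next observation.*

*Then, for each $\beta>0$, there is a rule that resets the ROM state $\hat x$ only at triggers and keeps $|x-\hat x|\le4\tau$ for all time. For every $T$, its number of triggers in $[0,T]$ is at most*

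$$C\left[\frac{\sigma^2}{\omega^2}+\int_0^T\Lambda_s\big(\alpha(t)+\beta+8L_F\tau\big)\,dt+\frac1{\beta\omega^2}\int_0^T\big(|w|^2+L_F^2\tau^4\big)\,dt\right],$$

*where $\alpha(t)$ are the stretching rates of $Df(x(t))$.*

*Proof.* Start with $\hat x(0)=y_0$. Define $B_t$ as in Lemma 3, with
$$A(t)=Df(\hat x(t)),\qquad E=\sqrt{\theta_*}\,I,\qquad b=2\beta\theta_*.$$
These operators are available causally.

Run Algorithm 1 with $n=1$ on the data $\tilde y_t=y_t-\hat x(t)+B_t\hat v$. When $\hat v$ changes by $\Delta\hat v$, add $B_t\Delta\hat v$ to $\hat x$. Repeat the update at the same observation until the residual is at most $\tau$.

For the analysis, set

$$v^*=\left(\frac{x(0)-y_0}{\sqrt{\theta_*}},\ \frac{w+F(x-\hat x,x-\hat x)}{\sqrt b}\right).$$

Then $x-\hat x=B_t(v^*-\hat v)$, because the two sides have the same initial value, differential equation and jumps. Consequently,

$$\tilde y_t-B_tv^*=y_t-x(t),\qquad \tilde y_t-B_t\hat v=y_t-\hat x(t).$$

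Proposition 1 therefore applies, with $v^*$ restricted to $[0,T]$.

Suppose $|x-\hat x|\le4\tau$ up to time $T$. The quadratic remainder is then at most $16L_F\tau^2$. The stretching rates at $x$ and $\hat x$ differ by at most $8L_F\tau$. Proposition 1 and Lemma 3 give the displayed bound for the total number of updates.

In particular, the repetitions at each observation terminate. They leave a state error of at most $\tau+\sigma$, so the fidelity assumption extends the bound $4\tau$ to the next observation. Induction completes the proof. ∎

### B. Chaotic Trajectories

In the rest of Section IV, take $\mathcal T=[0,T]$ and define

$$\rho_-=\liminf_{T\to\infty}\frac{\mathcal N}T,\qquad\rho_+=\limsup_{T\to\infty}\frac{\mathcal N}T .$$

For a linear model, Theorem 1 identifies these with the optimal correction rates, up to absolute constants. For a nonlinear model, Theorem 2 does the same when $\mu\to0$ before $T\to\infty$.

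Lower bounds come from a greedy construction.

**Lemma 4 (Greedy chain).** *Let $B_t$ be norm-continuous in $t$. Restrict it to a closed subspace $\mathcal W$ on which its rank is always at most $k$. Let $n$ be a positive integer with $\|B_0\|^2<2n\eta^2$.*

*Start with $G=nI$ on $\mathcal W$, and increase $t$ from zero. Whenever $S=B_tG^{-1}B_t^*$ has norm $2\eta^2$, add to $G$ the operator $Q$ of the link $(t,\mathbf e,\eta)$, where $\mathbf e$ is a leading eigenvector of $S$. Stop after $n$ links or at time $T$.*

*Then $\|S\|\le2\eta^2$ throughout. Each link satisfies*

$$\ln\det(I+G^{-1}Q)\le2+3k/s.$$

*If $n$ links are placed, then $\mathcal N\ge n$.*

*Proof.* The norm bound follows from continuity, since links only decrease $S$. The determinant equals

$$\det\Big(I+S\big(\mathbf e\mathbf e^T/\eta^2+I/R(\eta)\big)\Big)\le3\big(1+2\max(\varepsilon,\varepsilon^2)\big)^k\le3(1+\varepsilon)^{3k}.$$

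If $n$ links are placed, they satisfy (3) on $\mathcal W$ with budget one and strict inequality. Coincident times can therefore be separated by a small perturbation. By (4), a chain on $\mathcal W$ is also a chain on $\mathcal V$. ∎

Now let the model be exact, so that $E_1=0$, and let $E_0$ be invertible. Write $B_t=HM(t)$, where $M(t)$ is the tangent propagator composed with $E_0$.

Assume that $Df(\bar x(t))$ is bounded and that the trajectory is Lyapunov regular, with exponents $\lambda_1\ge\dots\ge\lambda_r$. Regularity holds almost everywhere for every compactly supported invariant probability measure. We use two of its consequences [17]:

- There is an orthonormal basis $q_i$ with $|M(t)q_i|\le e^{\lambda_it+o(t)}$.
- For each $k$, there is a $k$-dimensional subspace whose volume grows under $M(t)$ at rate $\lambda_1+\dots+\lambda_k$.

We say the sensors are *uniformly observable* if there are $\ell,\gamma_0>0$ such that

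$$\int_{t-\ell}^t|HM(u)z|^2\,du\ge\gamma_0|M(t)z|^2\qquad(t\ge\ell,\ z\in\mathbb R^r). \tag{10}$$

This is automatic when $H$ is invertible.

**Theorem 4 (Correction rate along a chaotic trajectory).** *Under these assumptions, with $h=\sum_i\lambda_i^+$ and uniformly observable sensors,*

$$\max_{1\le k\le r}\frac{\lambda_1+\dots+\lambda_k}{2+3\min(k,m)/s}\le\rho_-\le\rho_+\le\frac{6h}{1+1/s}. \tag{11}$$

*In particular:*

*(a) If $m\le\max(1,s)$, then $\rho_\pm\asymp h/(1+\ln(\tau/\sigma))$.*

*(b) For every such sensor set, $\rho_-\ge\Lambda_s(\lambda)/8$.*

*(c) If $H=I$ and $\alpha(t)$ are the stretching rates of $Df(\bar x(t))$, then*

$$\rho_+\le C\limsup_{T\to\infty}\frac1T\int_0^T\Lambda_s(\alpha(t))\,dt .$$

*Proof.* The control space is effectively $\mathbb R^r$. Take a chain of length $N$ and budget one, and put $G_j=NI+\sum_{i\le j}Q_i$. Since $B_t^*B_t\succeq aa^*$,

$$\frac{\det G_j}{\det G_{j-1}}\ge2+\frac{\nu_j^2}{R(\nu_j)}\ge2+\varepsilon\ge e^{(1+1/s)/3}.$$

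On the other hand, Hadamard's inequality in the basis $q_i$ gives

$$\ln\det(G_N/N)\le\sum_i\ln\Big(1+\Big(\frac1{\eta^2}+\frac1{\sigma\omega}\Big)\sup_{t\le T}|B_tq_i|^2\Big)\le2hT+o(T).$$

These two estimates prove the upper bound in (11).

For the lower bound, suppose $V=\lambda_1+\dots+\lambda_k>0$. Apply Lemma 4 on a $k$-dimensional subspace with volume growth $V$, taking

$$n=\Big\lfloor\frac{VT}{2+3\min(k,m)/s}\Big\rfloor .$$

If fewer than $n$ links are placed, the final matrix satisfies
$$\ln\det G\le VT+k\ln n.$$
It also satisfies $2\eta^2G\succeq B_t^*B_t$ on this subspace for every $t\le T$. By (10), this forces $\ln\det G\ge2VT-o(T)$. For large $T$ the two estimates are incompatible, so $\mathcal N\ge n$.

Statements (a) and (b) are trivial if $h=0$. Otherwise let $k_+$ be the number of positive exponents. Taking $k=k_+$ in (11) gives (a). Taking $k=\min(k_+,\lceil s\rceil)$ gives (b): for $s\ge1$ the denominator is at most $8$, and for $s<1$ it is at most $5/s$.

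For (c), divide the operators of a chain of length $N$ by $\sqrt N$. Lemma 3 then applies with $b=0$ as soon as $E_0E_0^T/N\preceq\theta_*I$. ∎

### C. Normal Dynamics with Model Error

When the dynamics are normal in the sensor norm, the Lyapunov exponents and stretching rates coincide. Bounds (b) and (c) then match for any number of modes. Model error can also be included.

**Theorem 5 (Sharp law for normal models).** *Let $H=I$ and $f(x)=Ax$, where $A$ is normal and its eigenvalues have real parts $\alpha_1\ge\dots\ge\alpha_r$. Let $E_0$ be a fixed positive multiple of $I$. Let $E_1=\delta\sqrt T\,I$, so that the root-mean-square defect is at most $\delta$.*

*If $\delta=0$ or $\tau\le2\sigma$, then*

$$\rho_\pm\asymp\Gamma:=\inf_{\beta>0}\left[\Lambda_s(\alpha+\beta)+\frac{\delta^2}{\beta(\tau-\sigma)^2}\right].$$

*For $\delta=0$, this reads $\rho_\pm\asymp\Lambda_{1/\ln(\tau/\sigma)}(\alpha)$.*

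*Proof.* The case $\delta=0$ follows from Theorem 4(b) and (c). Assume $\delta>0$ and $\tau\le2\sigma$. Then $\omega=\eta$, $s>1$ and $\Gamma>0$.

Take a chain whose length $N$ exceeds a sufficiently large number independent of $T$. After division of the operators by $\sqrt N$, Lemma 3 applies with $b=\delta^2T/N$. It gives

$$N\le CT\,\Lambda_s\Big(\alpha+\frac{C\delta^2T}{N\eta^2}\Big).$$

For any $\beta>0$, either $N\le C\delta^2T/(\beta\eta^2)$, or the shift in this formula is at most $\beta$. Both cases give the upper bound.

For the lower bound, note that the symmetric and skew parts of $A$ commute. A rotating orthogonal frame therefore reduces the problem to $A=\operatorname{diag}(\alpha)$, with all norms preserved.

Choose $\beta$ so that $\delta^2/(\beta\eta^2)=\Gamma/2$. Then $\Lambda_s(\alpha+\beta)\ge\Gamma/2$. Hence there is $k\le\lceil s\rceil\le2s$ with

$$\sum_{i\le k}(\alpha_i+\beta)\ge\Gamma/2 .$$

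Apply Lemma 4 to the controls supported on the first $k$ modes, with $n=\lfloor\Gamma T/10\rfloor$. Regard $S$ as a $k\times k$ matrix. Between links it obeys $\dot S=AS+SA+bI$, where $b=\delta^2T/n\ge5\beta\eta^2$. Since $S\preceq2\eta^2I$,

$$\frac d{dt}\ln\det S=2\sum_{i\le k}\alpha_i+b\operatorname{tr}S^{-1}\ge2\sum_{i\le k}(\alpha_i+\beta)\ge\Gamma .$$

Each link lowers $\ln\det S$ by at most $2+3k/s\le8$. If fewer than $n$ links were placed, we would have

$$\ln\det S(T)\ge\Gamma T/5-O(\ln T).$$

This contradicts $S\preceq2\eta^2I$ for large $T$. ∎

**Illustrative example.** Suppose all $r$ modes have growth rate $\lambda\ge0$. Put $k_*=\min\{r,1/\ln(\tau/\sigma)\}$. For $\tau\le2\sigma$, Theorem 5 gives

$$\rho_\pm\asymp k_*\lambda+\frac{\sqrt{k_*}\,\delta}{\tau-\sigma}.$$

For an exact model with $1\ll s\ll r$, the rate is much larger than the leading exponent $\lambda$ and much smaller than the entropy $r\lambda$. With the threshold fixed, the rate stops growing with the number of modes once $r$ exceeds $s$.

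The lower bounds so far allow observations to be withheld. For exact normal models and tight thresholds, this freedom is unnecessary.

**Proposition 3 (Regular sampling).** *In Theorem 5, let $\delta=0$ and $\varepsilon\le1/256$. Deliver an observation at every multiple of a sufficiently small $\Delta t$. Then every predictor has at least $c\Lambda_s(\alpha)T-O(1)$ expected triggers on some admissible data.*

*Proof.* We may assume that $A$ is diagonal and $\alpha_1>0$. Let $k$ be the smaller of $\lfloor1/(256\varepsilon)\rfloor$ and the number of positive $\alpha_i$. Then $\sum_{i\le k}\alpha_i\ge c\Lambda_s(\alpha)$ and $256k\eta^2\le\sigma\eta$.

Maintain a box of possible states in the first $k$ coordinates, with half-widths $d_i$. Start from a small admissible box and move it with the flow. Put coordinate $i$ in a first-in, first-out queue when $d_i$ reaches $8\eta$.

If the queue is empty at an observation time, report the centre of the box. Otherwise remove the first queued coordinate $i$. Replace its interval by the left or right quarter, chosen uniformly at random. Report the new centre, displaced to that side in coordinate $i$ by $\sigma-d_i/4-\eta$, where $d_i$ is the old half-width.

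If $\alpha_1k\Delta t\le\ln2$, all half-widths stay at most $16\eta$. A central report then has error at most $\sqrt{\sigma\eta}\le\sigma$. A displaced report has squared error at most $(\sigma-\eta)^2+\sigma\eta\le\sigma^2$ on the retained box. Thus any point of the final box supplies an admissible truth.

The two possible displaced reports are $2(\sigma+d_i/2-\eta)>2\tau$ apart. Each split therefore causes a trigger with probability at least $1/2$.

The volume of the box grows at rate $\sum_{i\le k}\alpha_i$, stays bounded, and is divided by four at each split. There are consequently at least $T\sum_{i\le k}\alpha_i/\ln4-O(1)$ splits. Averaging over the random choices completes the proof. ∎

## V. Conclusion

For linear models, and for nonlinear models at small amplitude, the cost of error-triggered assimilation is determined by a covariance recursion of the tangent model. Resetting the state of the unchanged ROM attains this cost. Within the stated error class, retraining or randomisation can improve the worst-case count only by absolute constants. In the normal case, the resulting law involves three things: the $1/\ln(\tau/\sigma)$ leading growth rates, the model defect, and the margin $\tau-\sigma$.

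The results have the following limits.

- The general lower bound takes the worst case over delivered observations. A prescribed regular schedule may be easier, except where Proposition 3 applies.
- The nonlinear characterisation takes the small-amplitude limit before the long-time limit. At finite amplitude we prove only the upper bound of Theorem 3, which needs full-rank sensors.
- For non-normal models with more than $\max(1,s)$ sensors, Theorem 1 remains sharp, but the closed-form bounds of Theorem 4 need not coincide.
- Algorithm 1 requires moments of a log-concave density. We have not analysed the cost of approximating them, and we have not optimised the constants.
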